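\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\mS}{{\mathbb{S}}}
\newcommand{\mSp}{{\mathbb{S}'}}
\newcommand{\mL}{{\mathcal{L}}}
\newcommand{\SA}{\Sigma_A}
\newcommand{\SP}{\Sigma_L}
\newcommand{\PDL}{\ensuremath{\mathit{fPDL}_\triangle}}
\newcommand{\ePDL}{\ensuremath{\mathit{fPDL}^{\exists}_\triangle}}
\newcommand{\pPDL}{\ensuremath{\mathit{fPDL}^{\mathit{pos}}_\triangle}}
\newcommand{\eK}{\ensuremath{\mathit{fK}^{\exists,0}_{\!\triangle}}}
\newcommand{\pK}{\ensuremath{\mathit{fK}^{\mathit{pos}}_{\!\triangle}}}

\begin{document}
\sloppy

\title{Short Proofs of the Logical Characterizations of Crisp Simulations and Crisp Directed Simulations between Fuzzy Labeled Transition Systems}
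\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give simpler proofs of the four theorems by which Nguyen and Nguyen characterized crisp simulations and crisp directed simulations in fuzzy propositional dynamic logic with the Baaz projection, over any left-continuous t-norm. Both preservation theorems follow from one matrix inequality, and their assumption that the systems are witnessed is not needed. The Hennessy-Milner property of directed simulations between image-finite systems is obtained by evaluating two explicit formulas. That of simulations is a direct application of modal saturation, and only the simulating system has to be witnessed and modally saturated.
\end{abstract}

\section{Introduction}

A simulation between labeled transition systems relates a state $x$ to a state $x'$ only if $x'$ carries all labels of $x$ and can answer each move of $x$ so that the resulting states are again related. A directed simulation, due to Kurtonina and de Rijke~\cite{KR97}, also requires $x$ to answer the moves of $x'$. Simulations preserve positive existential modal formulas, and directed simulations preserve positive ones. For image-finite systems there is a converse, the Hennessy-Milner property: the pairs of states along which these formulas are preserved form the largest (directed) simulation~\cite{KR97,BRV01}.

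The present paper is about the versions of these facts for crisp relations between {\em fuzzy labeled transition systems} (FLTSs). We first describe the closest works.

In~\cite{NN21} Nguyen and Nguyen established such versions for fragments of \PDL, the fuzzy propositional dynamic logic with the Baaz projection. Their characterization consists of two preservation theorems and two Hennessy-Milner theorems. For preservation, they show that each transition of a compound program is matched by a single transition of at least the same degree. This requires choosing optimal intermediate states and paths, so the systems are assumed to be {\em witnessed}: the suprema and infima in the semantics must be attained. The same kind of matching lemma, again for witnessed models, is used by Nguyen for fuzzy bisimulations~\cite[Lemma~4.2]{N21} and, recently, for fuzzy directed simulations~\cite[Lemma~3.5]{N26}.

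In~\cite{CIDB12} \'Ciri\'c {\em et al.}\ defined simulations between fuzzy automata by inequalities between compositions of fuzzy relations. Fan~\cite{Fan15} and Stankovi\'c {\em et al.}~\cite{SCI25} used such inequalities for G\"odel and Heyting-valued modal logics without compound programs. For atomic actions, the inequalities are compared with the matching conditions in~\cite[Proposition~3.3]{N21}. In~\cite{HP25} Hansen and Poiger studied the related question of safety of program operations in many-valued coalgebraic dynamic logics.

We reprove all four theorems of~\cite{NN21}, keeping their numbering, for an arbitrary left-continuous t-norm. The proofs use no result of the works above. They are simpler in the following respects.
\begin{itemize}
\item Transitions of compound programs are never matched. We propagate the weaker inequality of~\cite{CIDB12}, which passes through matrix products and suprema for purely algebraic reasons. One short lemma, applied to a relation and to its converse, replaces the four preservation lemmas of~\cite{NN21}, including the dual induction for programs under boxes. No witnesses are chosen, so preservation holds for all FLTSs (Theorems~\ref{th:pres} and~\ref{th:dpres}). The matching lemma is false in this generality (Example~\ref{ex}).
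\item For directed simulations between image-finite FLTSs, the two matching conditions are read off from the values of a diamond formula and a box formula (Theorem~\ref{th:dhm}). In~\cite{NN21} each condition has its own argument by contradiction, and the second one splits the successors by degree and inserts a constant into a gap between degrees. These steps disappear.
\item For simulations, modal saturation directly supplies the required successor. Only the simulating FLTS is assumed to be witnessed and modally saturated (Theorem~\ref{th:hm}).
\end{itemize}

The tools themselves are known. Passing a commutation law through regular operations is familiar from Kleene algebra~\cite{Kozen94}. The threshold formulas $\triangle(c\to\varphi)$ are taken from~\cite{NN21}. Our use of saturation follows the classical argument~\cite[Section~2.5]{BRV01}, and the formulas in the proof of Theorem~\ref{th:dhm} are weighted versions of the two parts of a classical characteristic formula~\cite{GS86}. What we contribute is the shorter route that results from combining them.

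Section~\ref{sec:prel} fixes the notation. Sections~\ref{sec:sim} and~\ref{sec:dsim} treat simulations and directed simulations, respectively, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prel}

\subsection{Fuzzy Sets and Fuzzy Operators}

Fix a left-continuous t-norm $\otimes$. Thus $\otimes$ is a commutative and associative operation on $[0,1]$ that has unit~$1$ and distributes over arbitrary suprema. We put $\sup\emptyset=\max\emptyset=0$. The residuum $(b\Rightarrow c)=\sup\{a\mid a\otimes b\le c\}$ satisfies
\[ a\otimes b\le c \quad\text{iff}\quad a\le(b\Rightarrow c). \]
Hence $b\Rightarrow c$ decreases with $b$, increases with $c$, and equals~$1$ exactly when $b\le c$.

We regard fuzzy sets $f:X\to[0,1]$ as vectors and fuzzy relations $R:X\times Y\to[0,1]$ as matrices, possibly infinite. Order and suprema are taken entrywise, and products are given by
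\begin{align*}
(RQ)(x,z)&=\sup\nolimits_y R(x,y)\otimes Q(y,z),\\
(Rg)(x)&=\sup\nolimits_y R(x,y)\otimes g(y),\\
(fR)(y)&=\sup\nolimits_x f(x)\otimes R(x,y).
\end{align*}
These products inherit from $\otimes$ associativity and distributivity over suprema; in particular, they are monotone. A crisp relation $Z$ is identified with its $\{0,1\}$-valued matrix. We write $xZx'$ for $Z(x,x')=1$, $Z^-$ for the converse of $Z$, and $I$ for an identity matrix.

\subsection{Fuzzy Labeled Transition Systems}

Fix non-empty sets $\SA$ of actions and $\SP$ of propositions. The letters $\varrho$, $p$ and $a$ range over $\SA$, $\SP$ and $[0,1]$, respectively. An FLTS $\mS=\tuple{S,\delta,L}$ consists of a set $S\neq\emptyset$ of states, a function $\delta:S\times\SA\times S\to[0,1]$, and a fuzzy subset $L(x)$ of $\SP$ for each $x\in S$. A state $y$ with $\delta(x,\varrho,y)>0$ is a {\em $\varrho$-successor} of $x$. If each state has finitely many $\varrho$-successors for each $\varrho$, then $\mS$ is {\em image-finite}. Throughout, $\mS=\tuple{S,\delta,L}$ and $\mSp=\tuple{S',\delta',L'}$ are FLTSs.

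\subsection{Fuzzy PDL with the Baaz Projection Operator}

The programs $\alpha$ and formulas $\varphi$ of \PDL\ are generated by
\begin{align*}
\alpha::={}&\varrho\mid\varphi?\mid\alpha\circ\alpha\mid\alpha\cup\alpha\mid\alpha^*,\\
\varphi::={}&a\mid p\mid\triangle\varphi\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid{}\\
&\varphi\to\varphi\mid\tuple{\alpha}\varphi\mid[\alpha]\varphi.
\end{align*}
A program is therefore a regular expression whose letters are actions or have the form $\xi?$. We call these formulas $\xi$ the {\em tests} of the program. Tests nested inside such a $\xi$ are not counted.

\begin{definition}
In $\mS$, a program denotes a matrix $\alpha^\mS$ and a formula denotes a vector $\varphi^\mS$, both indexed by $S$. We set $\varrho^\mS(x,y)=\delta(x,\varrho,y)$, $a^\mS(x)=a$ and $p^\mS(x)=L(x)(p)$. The connectives $\land$, $\lor$ and $\to$ act entrywise as $\min$, $\max$ and $\Rightarrow$, while $\triangle$ keeps the entries equal to $1$ and replaces the others by $0$. The matrix $(\varphi?)^\mS$ is diagonal, with diagonal $\varphi^\mS$. Finally,
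\begin{align*}
(\alpha\circ\beta)^\mS&=\alpha^\mS\beta^\mS,\\
(\alpha\cup\beta)^\mS&=\sup\{\alpha^\mS,\beta^\mS\},\\
(\alpha^*)^\mS&=\sup\{I,\ \alpha^\mS,\ \alpha^\mS\alpha^\mS,\ \ldots\},\\
(\tuple{\alpha}\varphi)^\mS&=\alpha^\mS\varphi^\mS,\\
([\alpha]\varphi)^\mS(x)&=\inf\nolimits_y\,(\alpha^\mS(x,y)\Rightarrow\varphi^\mS(y)).
\end{align*}
\end{definition}

Written out entry by entry, this is the semantics of~\cite{NN21}. For a fuzzy subset $f$ of $S$, we have
\begin{equation}\label{eq:box}
f\le([\alpha]\varphi)^\mS\quad\text{iff}\quad f\alpha^\mS\le\varphi^\mS,
\end{equation}
as both sides say that $f(x)\otimes\alpha^\mS(x,y)\le\varphi^\mS(y)$ for all $x,y$.

The empty disjunction is $0$. The empty conjunction is $0\to p$ for a fixed $p$; its value is always $1$.

\section{Crisp Simulations and Their Logical Characterizations}
\label{sec:sim}

We recall the definitions from~\cite{NN21} and then prove the two theorems on simulations.

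\subsection{Crisp Simulations between FLTSs}

A {\em simulation} between $\mS$ and $\mSp$ is a relation $Z\subseteq S\times S'$ such that, whenever $xZx'$:
\begin{itemize}
\item[(L)] $L(x)\le L'(x')$;
\item[(F)] for each $\varrho$ and each $\varrho$-successor $y$ of $x$, some $y'\in S'$ satisfies $yZy'$ and $\varrho^\mS(x,y)\le\varrho^\mSp(x',y')$.
\end{itemize}

\subsection{The Positive Existential Fragment}

The fragment \ePDL\ is generated by
\[ \varphi::=a\mid p\mid\triangle\varphi\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid a\to\varphi\mid\tuple{\alpha}\varphi, \]
where the tests of $\alpha$ are again in \ePDL. Its sublanguage \eK\ is generated by
\[ \varphi::=p\mid\triangle\varphi\mid\varphi\land\varphi\mid a\to\varphi\mid\tuple{\varrho}\varphi. \]

We call $\mS$ {\em witnessed} w.r.t.\ \eK\ if the supremum defining $(\tuple{\varrho}\varphi)^\mS(x)$ is attained for all $x$, $\varrho$ and $\varphi\in\eK$. We call $\mS$ {\em modally saturated} w.r.t.\ \eK\ if (i) implies (ii) below, for all $x$, $\varrho$, $a>0$ and all infinite $\Gamma\subseteq\eK$:
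\begin{itemize}
\item[(i)] for each finite $\Psi\subseteq\Gamma$, some $y\in S$ satisfies $\varrho^\mS(x,y)\otimes(\bigwedge\Psi)^\mS(y)\ge a$;
\item[(ii)] some $y\in S$ satisfies $\varrho^\mS(x,y)\ge a$ and $\psi^\mS(y)>0$ for all $\psi\in\Gamma$.
\end{itemize}

\subsection{Logical Characterizations of Simulations}

A relation $Z\subseteq S\times S'$ {\em preserves} $\varphi$ if $xZx'$ implies $\varphi^\mS(x)\le\varphi^\mSp(x')$. In matrix notation this reads $Z^-\varphi^\mS\le\varphi^\mSp$ or, equivalently, $\varphi^\mS Z\le\varphi^\mSp$.

\begin{theorem}\label{th:pres}
Every simulation between two FLTSs, witnessed or not, preserves every formula of \ePDL.
\end{theorem}

Programs are handled by the next lemma. It does not assume~(L), which will later allow us to apply it to $Z^-$.

\begin{lemma}\label{lem}
If $Z\subseteq S\times S'$ satisfies (F) and preserves the tests of a program $\alpha$ of \PDL, then
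\begin{equation}\label{eq:comm}
Z^-\alpha^\mS\le\alpha^\mSp Z^-.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Entrywise, \eqref{eq:comm} says that
\[ \alpha^\mS(x,y)\le\sup\{\alpha^\mSp(x',y')\mid yZy'\} \]
whenever $xZx'$ and $y\in S$. For an action this follows from~(F). For $\xi?$ with $\xi$ preserved, the left side is $0$ unless $y=x$, and then we take $y'=x'$.

The pairs $\tuple{R,R'}$ of matrices with $Z^-R\le R'Z^-$ include $\tuple{I,I}$. They are closed under suprema by distributivity, and under products because
\[ Z^-RQ\le R'Z^-Q\le R'Q'Z^-. \]
So \eqref{eq:comm} passes through $\circ$, $\cup$ and ${}^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:pres}]
Let $Z$ be a simulation and use induction on the length of the formula. Constants are preserved, and so are propositions, by (L). The connectives $\triangle$, $\land$, $\lor$ and $a\to(\cdot)$ act entrywise and monotonically, so they take preserved formulas to preserved formulas. For $\tuple{\alpha}\psi$, the induction hypothesis covers $\psi$ and the tests of $\alpha$, and Lemma~\ref{lem} gives
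\[ Z^-\alpha^\mS\psi^\mS\le\alpha^\mSp Z^-\psi^\mS\le\alpha^\mSp\psi^\mSp. \]
That is, $Z$ preserves $\tuple{\alpha}\psi$.
\end{IEEEproof}

We turn to the Hennessy-Milner property. Let $\mL$ be a set of formulas that includes $\SP$ and is closed under $\triangle$ and all the operators $a\to(\cdot)$. Define $Z_\mL\subseteq S\times S'$ by
\[ xZ_\mL x'\quad\text{iff}\quad\varphi^\mS(x)\le\varphi^\mSp(x')\text{ for all }\varphi\in\mL. \]
This relation satisfies (L). For $y\in S$, consider the infinite set
\[ \Gamma_y=\{\triangle(c\to\varphi)\mid\varphi\in\mL,\ c=\varphi^\mS(y)\}\subseteq\mL. \]
The formula $\triangle(c\to\varphi)$ has value $1$ where $\varphi$ is at least $c$, and $0$ elsewhere. Hence all members of $\Gamma_y$ have value $1$ at $y$, and
\begin{equation}\label{eq:type}
yZ_\mL y'\quad\text{iff}\quad\psi^\mSp(y')>0\text{ for all }\psi\in\Gamma_y.
\end{equation}

\begin{theorem}\label{th:hm}
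Let $\mL=\eK$. If $\mSp$ is witnessed and modally saturated w.r.t.\ \eK, then $Z_\mL$ is the largest simulation between $\mS$ and $\mSp$.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{th:pres}, $Z_\mL$ contains every simulation, so only (F) remains. Let $xZ_\mL x'$ and $a=\varrho^\mS(x,y)>0$. For each finite $\Psi\subseteq\Gamma_y$,
\[ \textstyle a\le(\tuple{\varrho}\bigwedge\Psi)^\mS(x)\le(\tuple{\varrho}\bigwedge\Psi)^\mSp(x'), \]
and the supremum defining the last value is attained. Saturation now gives a state $y'$ with $\varrho^\mSp(x',y')\ge a$ at which all members of $\Gamma_y$ have nonzero value. By~\eqref{eq:type}, $yZ_\mL y'$.
\end{IEEEproof}

Since $\eK\subseteq\ePDL$, the two theorems combine as follows.

\begin{corollary}\label{cor:sim}
Let $\mSp$ be witnessed and modally saturated w.r.t.\ \eK. Then $Z_\mL$ is the largest simulation between $\mS$ and $\mSp$ both for $\mL=\eK$ and for $\mL=\ePDL$. In particular, it is the same for all left-continuous t-norms under which the assumption on $\mSp$ holds.
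\end{corollary}

\section{Crisp Directed Simulations and Their Logical Characterizations}
\label{sec:dsim}

We now add a backward condition to simulations and boxes to the language, again with the definitions of~\cite{NN21}.

\subsection{Crisp Directed Simulations between FLTSs}

A simulation $Z$ between $\mS$ and $\mSp$ is {\em directed} if, whenever $xZx'$:
\begin{itemize}
\item[(B)] for each $\varrho$ and each $\varrho$-successor $y'$ of $x'$, some $y\in S$ satisfies $yZy'$ and $\varrho^\mSp(x',y')\le\varrho^\mS(x,y)$.
\end{itemize}
This is exactly (F) for the relation $Z^-$ between $\mSp$ and $\mS$.

\subsection{The Positive Fragment}

The fragment \pPDL\ is generated by
\begin{align*}
\varphi::={}&a\mid p\mid\triangle\varphi\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid{}\\
&a\to\varphi\mid\tuple{\alpha}\varphi\mid[\gamma]\varphi,
\end{align*}
where each test of $\alpha$ is in \pPDL\ and each test of $\gamma$ has the form $\xi\to a$ with $\xi$ in \pPDL. Requiring $\alpha$ and $\gamma$ to be actions gives the sublanguage \pK.

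\subsection{Logical Characterizations of Directed Simulations}

\begin{theorem}\label{th:dpres}
Every directed simulation between two FLTSs, witnessed or not, preserves every formula of \pPDL.
\end{theorem}

\begin{IEEEproof}
Let $Z$ be a directed simulation. The induction proving Theorem~\ref{th:pres} acquires one more case, $\varphi=[\gamma]\psi$. For each test $\xi\to a$ of $\gamma$, the relation $Z$ preserves $\xi$ by the induction hypothesis. As $\Rightarrow$ is decreasing in its first argument, $Z^-$ preserves $\xi\to a$. Lemma~\ref{lem}, applied to $Z^-$ between $\mSp$ and $\mS$, yields $Z\gamma^\mSp\le\gamma^\mS Z$. Therefore
\[ \varphi^\mS Z\gamma^\mSp\le\varphi^\mS\gamma^\mS Z\le\psi^\mS Z\le\psi^\mSp, \]
where the second step is~\eqref{eq:box} with $f=\varphi^\mS$ and the third is the induction hypothesis. By~\eqref{eq:box} in $\mSp$, we get $\varphi^\mS Z\le\varphi^\mSp$.
\end{IEEEproof}

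\begin{theorem}\label{th:dhm}
Let $\mL=\pK$. If $\mS$ and $\mSp$ are image-finite, then $Z_\mL$ is the largest directed simulation between them.
\end{theorem}

\begin{IEEEproof}
Write $Z=Z_\mL$. By Theorem~\ref{th:dpres}, $Z$ contains every directed simulation, so only (F) and (B) remain. Fix $\varrho$ and $xZx'$, and let $Y$ and $Y'$ be the finite sets of $\varrho$-successors of $x$ and $x'$.

Let $y\in Y$. For each $y'\in Y'$ with $Z(y,y')=0$, choose by~\eqref{eq:type} a member of $\Gamma_y$ that vanishes at $y'$. The conjunction $\chi_y$ of the chosen formulas satisfies
\[ \chi_y^\mS(y)=1,\qquad\chi_y^\mSp(y')=Z(y,y')\ \text{ for all }y'\in Y'. \]
Since $Z$ preserves $\tuple{\varrho}\chi_y$,
\begin{align*}
\varrho^\mS(x,y)&\le(\tuple{\varrho}\chi_y)^\mS(x)\le(\tuple{\varrho}\chi_y)^\mSp(x')\\
&=\max\{\varrho^\mSp(x',y')\mid y'\in Y',\ yZy'\}.
\end{align*}
Next, using the degrees $\varrho^\mS(x,y)$ as constants, put
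\[ \theta=\bigvee_{y\in Y}\bigl(\varrho^\mS(x,y)\land\chi_y\bigr). \]
Then $\varrho^\mS(x,y)\le\theta^\mS(y)$ for all $y\in S$. So $[\varrho]\theta$ has value $1$ at $x$, and hence at $x'$. Thus, for every $y'\in Y'$,
\begin{align*}
\varrho^\mSp(x',y')&\le\theta^\mSp(y')\\
&=\max\{\varrho^\mS(x,y)\mid y\in Y,\ yZy'\}.
\end{align*}
Both maxima are positive, so they are taken over non-empty finite sets. The states attaining them establish (F) and (B).
\end{IEEEproof}

Since $\pK\subseteq\pPDL$, Theorems~\ref{th:dpres} and~\ref{th:dhm} have the following consequence.

\begin{corollary}\label{cor:dsim}
Let $\mS$ and $\mSp$ be image-finite. Then $Z_\mL$ is the largest directed simulation between them both for $\mL=\pK$ and for $\mL=\pPDL$. In particular, it is the same for all left-continuous t-norms.
\end{corollary}

For the fragments with compound programs, the corresponding corollaries of~\cite{NN21} also require all suprema and infima in the semantics of the fragment to be attained. The next example shows that image-finiteness does not guarantee this. It also shows that, without this requirement, transitions of compound programs need not have a match, so the passage to~\eqref{eq:comm} is more than a change of notation.

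\begin{example}\label{ex}
Let $\SA=\{\varrho\}$, $S=\{x_n\mid n\ge1\}\cup\{y\}$ and $S'=\{x'_n,y'_n\mid n\ge1\}$. Put
\begin{align*}
\varrho^\mS(x_n,x_{n+1})&=\varrho^\mSp(x'_n,x'_{n+1})=1,\\
\varrho^\mS(x_n,y)&=\varrho^\mSp(x'_n,y'_n)=n/(n+1),
\end{align*}
and let all other degrees and all labels be $0$. Both systems are image-finite, and the pairs $\tuple{x_n,x'_n}$ and $\tuple{y,y'_n}$ form a directed simulation. We have $(\varrho^*)^\mS(x_1,y)=1$, although no path has degree $1$. On the other side, $(\varrho^*)^\mSp(x'_1,y'_n)=n/(n+1)<1$ for all $n$. Hence no single state related to $y$ matches this $\varrho^*$-transition, whereas the supremum in~\eqref{eq:comm} does.
\end{example}

\section{Conclusions}
\label{sec:conc}

The two preservation theorems of~\cite{NN21} reduce to the fact that the inequality $Z^-R\le R'Z^-$ is stable under products and suprema, and for this reason they hold for all FLTSs. The Hennessy-Milner theorems then follow from threshold formulas. For simulations, one application of saturation suffices when the simulating system is witnessed and modally saturated w.r.t.\ \eK. For directed simulations between image-finite systems, it suffices to evaluate $\tuple{\varrho}\chi_y$ and $[\varrho]\theta$.

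\end{document}
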